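# Radial quadratic neural networks beyond the wavelet rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frischauf, Scherzer and Shi proved that shallow networks with $N$ radial quadratic neurons approximate a wavelet class $\mathcal L^1$ at the rate $N^{-1/2}$. For sigmoidal and ReLU$^k$-type activations we obtain this rate on a strictly larger class. That class begins a scale with rates $N^{-\alpha}$, $\frac12\le\alpha<1$, and dimension-free constants. We show that no activation improves these rates, or the rate on $\mathcal L^1$. As a consequence of the upper bound, functions on $[0,1]^n$ with a jump across a $C^3$ hypersurface are approximated at the rate $N^{-3/(6n-8)}$, whereas the wavelet rate is $N^{-1/(2n-2)}$. For the Shepp–Logan phantom the exponent rises from $1/2$ to $3/4$.

**Keywords:** Radial neural networks; nonlinear approximation; piecewise smooth functions.
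**MSC:** 41A25; 41A30; 41A46; 42C40.

## 1. Introduction

When an inverse problem $\mathcal Af=y$ is solved on a set of ansatz functions, the reconstruction error is at least the distance of $f$ from that set. In imaging, $f$ typically jumps across curved interfaces. We estimate this distance for the following ansatz functions. Throughout, $n\ge2$, $Q=[0,1]^n$, $D$ is $Q$ or $\mathbb R^n$, and target functions are real.

**Definition 1.1 (RQNNs).** A *radial quadratic neural network* with $N$ neurons is a function
$$\Psi(x)=\sum_{j=1}^N a_j\,\sigma\big(\theta_j-\xi_j|x-y_j|^2\big),\qquad a_j\in\mathbb R,\quad \theta_j,\xi_j>0,\quad y_j\in\mathbb R^n .$$
We write $E_N(f)$ for the infimum of $\|f-\Psi\|_{L^2(D)}$ over these networks.

**Definition 1.2 (Wavelet classes).** As in [6], fix $r>0$ and let $\sigma$ be increasing, with
$$|\sigma^{(i)}(r^2-t^2)|\le C(1+|t|^n)^{-1-(2i+1)/n},\qquad i=0,1,2.$$
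Let $\varphi$ be the multiple of $\sigma(r^2-|x|^2)$ with integral one. Put $\psi=\varphi-\frac12\varphi(2^{-1/n}\cdot)$ and
$$\psi_{l,i}(x)=2^{l/2}\psi(2^{l/n}x-i),\qquad l\in\mathbb Z,\ i\in\mathbb Z^n. \tag{1.1}$$
For $0<\tau\le1$, $\|f\|_{\mathcal L^\tau}$ is the infimum of $\|c\|_{\ell^\tau}$ over all expansions $f=\sum c_{l,i}\psi_{l,i}$.

The main result of Frischauf, Scherzer and Shi [6, Corollary 4.7], which builds on [1, 17], is
$$E_{2N}(f)\le C\,\|f\|_{\mathcal L^1}(N+1)^{-1/2}, \tag{1.2}$$
where $C$ accounts for the normalization of $\psi$. On $\mathcal L^\tau$ the exponent becomes $\alpha=1/\tau-1/2$, by DeVore and Temlyakov [4]. For smooth kernels, Kyriazis and Petrushev [9] and Hangelbroek and Ron [8] obtained the rate $N^{-\alpha}$ on the Besov space $B^{n\alpha}_{\tau,\tau}$.

All these results transfer wavelet rates to networks. At a jump, wavelet rates stop at $N^{-1/(2n-2)}$. Nielsen [14] recently disproved the corresponding Bernstein inequality for Gaussian and rational kernels, which suggests that radial neurons can do more. In the plane, curvelets [3] and anisotropic Gaussians [5] reach $N^{-1}$ up to logarithms, but their elements are elongated. We know of no earlier result in which a standard radial network beats the wavelet rate for general curved interfaces.

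Our upper bounds use the following condition.

**Assumption 1.3.** The function $\sigma$ is Borel and locally bounded, and $\sigma(t)=O(|t|^{-\gamma})$ as $t\to-\infty$ for some $\gamma>n/4$. For some integer $k\ge0$, $t^{-k}\sigma(t)\to c_\sigma\neq0$ as $t\to+\infty$.

With $k=0$ this covers the logistic sigmoid, the Heaviside function and every bounded activation admitted in [6]. It also covers ReLU$^k$ and softplus. Smoothness and monotonicity are not needed. On the other hand, [6] does not restrict the growth at $+\infty$, and our assumption excludes $\sigma=\exp$.

**Outline of this paper.** Section 2 introduces classes $\mathcal R^\alpha$, $\frac12\le\alpha<1$. They contain the wavelet and Besov classes of the same exponent, and $\mathcal R^{1/2}\supsetneq\mathcal L^1$. Section 3 explains their use for images. Sections 4 and 5 contain the three main results.

- Theorem 4.2: $E_{(k+1)N}(f)\le2^{\alpha+1/2}\|f\|_{\mathcal R^\alpha}(N+1)^{-\alpha}$.
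- Theorem 4.5: piecewise $C^s$ functions with $C^3$ interfaces satisfy $E_N(f)=O(N^{-s/n})$ for $0<s\le3n/(6n-8)$.
- Theorem 5.1: the orders in (1.2) and in Theorem 4.2 are exact, even for general quadratic decision functions and arbitrary activations.

Appendix A holds two auxiliary estimates.

## 2. Examples of functions with radial expansions

From now on,
$$\tfrac12\le\alpha<1,\qquad \frac1\tau=\alpha+\frac12,\qquad p=2-2\alpha .$$
In particular $0<p\le1$ and $\tau\le1$.

**Definition 2.1 (The class $\mathcal R^\alpha$).** An *atom* is a function $g(x)=G(|x-y|)$, where $G$ is continuous on $[0,\infty)$, tends to zero at infinity, and has finite total variation $V(g)$. Put
$$[g]_\alpha=V(g)^\alpha\Big(\int_D|g|^p\Big)^{1/2}.$$
For $f\in L^2(D)$ define
$$\|f\|_{\mathcal R^\alpha(D)}=\sup_{\varepsilon>0}\ \inf\Big\{\Big(\sum_i[g_i]_\alpha^\tau\Big)^{1/\tau}:\ \Big\|f-\sum_ig_i\Big\|_{L^2(D)}\le\varepsilon\Big\},$$
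where the sums are finite sums of atoms.

The definition makes sense on any measurable domain and is compatible with rigid motions. Shrinking the domain does not increase the quasi-norm. On $\mathbb R^n$ it is invariant under $f\mapsto t^{n/2}f(t\cdot-y)$. It is lower semicontinuous in $L^2$, and every $L^2$-convergent series satisfies
$$\Big\|\sum_if_i\Big\|_{\mathcal R^\alpha}^\tau\le\sum_i\|f_i\|^\tau_{\mathcal R^\alpha}. \tag{2.1}$$

**Lemma 2.2.**

1. Every ball $B$ satisfies $\|\mathbf 1_B\|_{\mathcal R^\alpha}\le|B|^{1/2}$.
2. $\|f\|_{\mathcal R^\alpha}\le C\|f\|_{\mathcal L^\tau}$, and the inclusion $\mathcal L^\tau\subset\mathcal R^\alpha$ is strict.
3. $\|f\|_{\mathcal R^\alpha}\le C\|f\|_{B^{n\alpha}_{\tau,\tau}(\mathbb R^n)}$.
4. If $0<\rho\le1$ and $|\partial^\gamma h|\le C_\gamma\rho^{-|\gamma|}$ on $[-2,3]^n$ for all $\gamma$, then $\|h\|_{\mathcal R^\alpha(Q)}\le C\rho^{-n\alpha}$.

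*Proof.* **Item 1.** Approximate $\mathbf 1_B$ by radially decreasing continuous ramps. These have variation one.

**Item 2.** Write $\varphi(x)=\Phi(|x|)$. Then $\Phi$ decreases and $\Phi(t)\le C(1+t)^{-n-1}$. With $t_0=\Phi(0)$ and $t_l=\Phi(2^l)$ for $l\ge1$,
$$\varphi=\sum_{l\ge0}\big(\min\{\varphi,t_l\}-\min\{\varphi,t_{l+1}\}\big).$$
The $l$-th term is an atom of variation at most $t_l$ that vanishes for $|x|\ge2^{l+1}$. Its size $[\cdot]_\alpha$ is therefore at most $C2^{-l(n+1)}2^{ln/2}$. Hence $\varphi,\psi\in\mathcal R^\alpha(\mathbb R^n)$. Invariance and (2.1) give the inequality.

Since $\psi,\nabla\psi\in L^1\cap L^\infty$ and $n\ge2$, the functions (1.1) are bounded in $W^{1,1}(Q)$. Thus $\mathcal L^\tau\subset\mathcal L^1\subset W^{1,1}(Q)$, which excludes indicators of balls inside $Q$.

**Item 3.** Let $f=\sum_{l\ge0}f_l$ be a Littlewood–Paley decomposition with $\hat f_l$ supported in $|\zeta|\le2^{l+1}$. Choose a real radial Schwartz function $S$ with $\hat S=1$ for $|\zeta|\le2$ and $\hat S=0$ for $|\zeta|\ge3$. The sampling theorem and the Plancherel–Pólya inequality [18, §1.3.3] give
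$$f_l=\sum_{i\in\mathbb Z^n}f_l(2^{-l}i)\,S(2^l\cdot-i),\qquad\sum_i|f_l(2^{-l}i)|^\tau\le C2^{ln}\|f_l\|_\tau^\tau .$$
Now use $[S(2^l\cdot-i)]_\alpha\le C2^{-ln/2}$, the identity $1-\tau/2=\alpha\tau$, and (2.1).

**Item 4.** A partition of unity splits $h$ on $Q$ into $O(\rho^{-n})$ smooth bumps of width $\rho$. By item 3 and invariance, each has quasi-norm $O(\rho^{n/2})$. Apply (2.1). ∎

## 3. Motivation

**3.1. Motivation 1: Jumps across ellipses.** The Shepp–Logan phantom is a linear combination of ten indicators of ellipses. It does not belong to $W^{1,1}$, so (1.2) does not apply to it. A function with a jump across a smooth hypersurface lies in $B^s_{\tau,\tau}$ only for $s<1/\tau$. The Besov theory therefore gives no exponent above $1/2$ in the plane.

Shallow networks with affine decision functions cannot exceed $1/2$ either. Oskolkov [15] proved that, for a radial function on a disc, the $L^2$ distance from sums of $N$ arbitrary ridge functions is at least $c$ times the distance from polynomials of degree $CN$. Here $c$ and $C$ are absolute constants. The phantom contains an isolated disc, and polynomials of degree $m$ approximate a jump with error of order $m^{-1/2}$.

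**3.2. Motivation 2: Osculating circles.** The following heuristic count guides the proof in Section 4. Resolving a planar edge to width $\delta$ leaves an error $\delta^{1/2}$ and takes $\delta^{-1}$ wavelets. An osculating circle follows the edge within $\delta$ along an arc of length $\delta^{1/3}$, so $\delta^{-1/3}$ arcs suffice.

A shallow network has no products with which to cut off the rest of each circle. However, $\delta^{-1/3}$ slightly displaced shells can be weighted so that they cancel outside the arc. The total is $N\approx\delta^{-2/3}$, which corresponds to the error $N^{-3/4}$.

## 4. Convergence rates for RQNNs

In this section $\sigma$ satisfies Assumption 1.3.

**Lemma 4.1.** The indicator of a ball is an $L^2(\mathbb R^n)$-limit of RQNNs with $k+1$ neurons.

*Proof.* Let $\theta>0$. For $t\ge1$ the functions $t^{-k}\sigma(t(\theta-|x-y|^2))$ are bounded by $C(1+|x|)^{-2\gamma}\in L^2$. They converge a.e., hence in $L^2$, to $c_\sigma(\theta-|x-y|^2)_+^k$. This settles $k=0$.

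For $k\ge1$, the $k$-th difference quotient of this limit in $\theta$ has $k+1$ terms. It converges a.e. to $c_\sigma k!\,\mathbf 1_{\{|x-y|^2<\theta\}}$, with uniformly bounded values and supports. ∎

**Theorem 4.2 ($\mathcal R^\alpha$-convergence of RQNNs).** For every $f\in\mathcal R^\alpha(D)$ and $N\ge1$,
$$E_{(k+1)N}(f)\le2^{\alpha+1/2}\,\|f\|_{\mathcal R^\alpha(D)}\,(N+1)^{-\alpha}.$$

*Proof.* It suffices to treat a finite sum $f=\sum g_i$ of atoms $g_i=G_i(|\cdot-y_i|)$ with $0<b_i:=[g_i]_\alpha<\infty$. Put
$$\Sigma=\sum_ib_i^\tau,\qquad n_i=\frac{N+1}2\,\frac{b_i^\tau}{\Sigma},\qquad h_i=\frac{V(g_i)}{n_i}.$$
Take independent $U_i$, uniform on $(0,1)$, and round each atom to
$$\tilde g_i=h_i\lfloor g_i/h_i+U_i\rfloor .$$

- **Number of balls.** Let $Z_i$ be the number of $t\geq0$ with $G_i(t)/h_i+U_i\in\mathbb Z$. Banach's indicatrix formula, $\int\#G_i^{-1}(s)\,ds=V(g_i)$, gives $\mathbb EZ_i=n_i$. The profile of $\tilde g_i$ is constant between these points and vanishes for large $t$. So $\tilde g_i$ is a.e. a combination of at most $Z_i$ indicators of balls. By Markov's inequality, $\sum Z_i\le N$ with probability at least $1/2$.

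- **Error.** For real $z$, the variable $\lfloor z+U_i\rfloor$ has mean $z$ and variance at most $\min\{1,|z|\}\le|z|^p$. By independence and $2-2\alpha\tau=\tau$,
$$\mathbb E\Big\|f-\sum_i\tilde g_i\Big\|_{L^2(D)}^2\le\sum_ih_i^{2\alpha}\int_D|g_i|^p=\sum_ib_i^2n_i^{-2\alpha}=\Sigma^{2/\tau}\Big(\frac2{N+1}\Big)^{2\alpha}.$$

Some outcome with $\sum Z_i\le N$ has squared error at most twice this bound. Lemma 4.1 completes the proof. ∎

By Lemma 2.2, the case $\alpha=1/2$ contains (1.2) for these activations. To treat jumps, we first make the cancellation of Section 3.2 exact. Let $B_R$ be the ball of radius $R\ge1$ about the origin.

**Lemma 4.3 (Pieces of spherical shells).** Let $q(x)=\xi|x|^2+w\cdot x+\theta$ with $\xi\ne0$, $w_n=1$ and $|\xi\theta|\le1/32$. Let $\delta>0$ and $L=\operatorname{diag}(\ell_1,\dots,\ell_{n-1},1)$ with $0<\ell_i\le1$. If $A\in C^\infty(\mathbb R\times\mathbb R^n)$ is real and supported in $[-R,R]\times B_R$, then
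$$\big\|A\big(q(x)/\delta,L^{-1}x\big)\big\|_{\mathcal R^\alpha(B_R)}\le C\,\|A\|_{C^m}\,\delta^{1/2}(\det L)^{1/2-\alpha}.$$
Here $C$ and $m$ depend only on $n,\alpha,R$.

*Proof.* Fix an integer $M$ with $Mp>1$ and $(M-\frac12)\tau>n$.

**One frequency band.** We first replace $A$ by a real Schwartz function $B(u,z)$ that vanishes for $|z|>R$. We assume that its Fourier transform $\hat B(\omega,\zeta)$ is supported in $\frac12\le|\omega|\le2$ and satisfies
$$|\partial^\gamma\hat B(\omega,\zeta)|\le(1+|\zeta|)^{-2M},\qquad|\gamma|\le M. \tag{4.1}$$

Put $\epsilon=1/R$, and let $\tilde B(\omega,z)$ be the transform in $u$ alone. The function $x\mapsto\tilde B(\omega,L^{-1}x)$ is supported in $B_R$. Expand it in a Fourier series on the centred cube of side $2\pi/(\epsilon|\omega|)>2R$:
$$\tilde B(\omega,L^{-1}x)=\det L\,\Big(\frac{\epsilon|\omega|}{2\pi}\Big)^n\sum_{j\in\mathbb Z^n}\hat B(\omega,\epsilon\omega Lj)\,e^{i\epsilon\omega j\cdot x},\qquad x\in B_R.$$
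Inverting the transform in $u$ gives $B(u,L^{-1}x)=\sum_jG_j(u+\epsilon j\cdot x)$, where
$$G_j(t)=\frac{\det L}{2\pi}\int\Big(\frac{\epsilon|\omega|}{2\pi}\Big)^n\hat B(\omega,\epsilon\omega Lj)\,e^{i\omega t}\,d\omega .$$
These functions are real. Each derivative of $\hat B(\omega,\epsilon\omega Lj)$ in $\omega$ costs a factor $C(1+|Lj|)$. Up to $M$ integrations by parts therefore yield
$$|G_j(t)|+|G_j'(t)|\le C\det L\,(1+|Lj|)^{-M}(1+|t|)^{-M}. \tag{4.2}$$
Consequently, with uniform convergence on $B_R$,
$$B\big(q(x)/\delta,L^{-1}x\big)=\sum_jg_j(x),\qquad g_j=G_j(q_j/\delta),\qquad q_j(x)=q(x)+\epsilon\delta\,j\cdot x .$$
Since $\xi\neq0$, each $q_j$ is a monotone unbounded function of the distance from some centre. Thus $g_j$ is an atom, and $V(g_j)\le\|G_j'\|_1$.

**Size of the atoms.** For $t\ge1$ we claim that
$$|\{x\in B_R:|q_j(x)|\le t\delta\}|\le Ct\delta\,(1+|j_n|). \tag{4.3}$$
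If $\epsilon\delta|j_n|>\frac12$, the bound $|B_R|$ suffices. Otherwise $|w+\epsilon\delta j|^2-4\xi\theta\ge\frac14-\frac18$, and Lemma A.1 applies.

Summing (4.3) over dyadic $t$ and using $|j_n|\le|Lj|$, we get
$$\int_{B_R}(1+|q_j|/\delta)^{-Mp}\le C\delta(1+|Lj|).$$
Since $\alpha+p/2=1$, estimate (4.2) implies
$$[g_j]_\alpha\le C\,\delta^{1/2}\det L\,(1+|Lj|)^{1/2-M}.$$
As all $\ell_i\le1$, comparison with an integral gives $\sum_j(1+|Lj|)^{(1/2-M)\tau}\le C/\det L$. By (2.1), the quasi-norm of $\sum g_j$ is at most
$$C\delta^{1/2}(\det L)^{1-1/\tau}=C\delta^{1/2}(\det L)^{1/2-\alpha}.$$

**All frequency bands.** Choose a smooth, real, even $\eta$, supported in $\frac12\le|\omega|\le2$, with $\sum_{l\in\mathbb Z}\eta(2^{-l}\omega)=1$ for $\omega\ne0$. Then
$$A(u,z)=\sum_{l\in\mathbb Z}B_l(2^lu,z)\ \text{ uniformly},\qquad\hat B_l(\omega,\zeta)=2^l\eta(\omega)\hat A(2^l\omega,\zeta).$$
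For $|\gamma|\le M$ we have $|\partial^\gamma\hat A|\le C\|A\|_{C^m}(1+|\omega|+|\zeta|)^{-m}$. With $m=3M+2$, the function $B_l$ therefore satisfies (4.1) up to the factor $C2^{-|l|}\|A\|_{C^m}$.

Apply the first part to $B_l$, with $2^{-l}\delta$ in place of $\delta$. The resulting factors $2^{-|l|-l/2}$ are $\tau$-summable over $\mathbb Z$. ∎

For the rest of this section let $D=Q$ and
$$\Omega=\{F>0\},\qquad F\in C^3(\mathbb R^n),\qquad\nabla F\ne0\ \text{ on }\{F=0\}. \tag{4.4}$$
Constants may depend on $F$.

Fix $\phi\in C_c^\infty(\mathbb R^n)$ with integral one and vanishing moments of orders one and two. Fix a smooth $H$ with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. For integers $\nu\ge0$ put
$$t=2^{-\nu/3},\qquad F_\nu=F*t^{-n}\phi(\cdot/t),\qquad H_\nu=H(2^\nu F_\nu).$$
The convolution reproduces quadratic polynomials. Hence the second-order Taylor polynomial $P_0$ of $F$ at $x_0\in Q$ satisfies
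$$|\partial^\gamma(F_\nu-P_0)(x)|\le C_\gamma t^{3-|\gamma|}\quad\text{for }|x-x_0|\le Ct\text{ and all }\gamma. \tag{4.5}$$
In particular $|F_\nu-F|\le C2^{-\nu}$ on $Q$. So $H_\nu=\mathbf 1_\Omega$ on $Q$ outside the layer $\{|F|\le C2^{-\nu}\}$. For large $\nu$ this layer lies within $O(2^{-\nu})$ of a compact part of $\{F=0\}$. It follows that
$$\|H_\nu-\mathbf 1_\Omega\|_{L^2(Q)}\le C2^{-\nu/2}. \tag{4.6}$$

**Lemma 4.4 (Layers along the interface).** Let $\delta=2^{-\nu}$, $\delta\le\ell\le\delta^{1/3}$ and $\ell'=\min\{\ell,\delta^{1/2}\}$. If $|\partial^\gamma h|\le C_\gamma\ell^{-|\gamma|}$ on $\mathbb R^n$ for all $\gamma$, then
$$\|h\,(H_{\nu+1}-H_\nu)\|_{\mathcal R^\alpha(Q)}\le C\,\delta^{1/2}\big(\ell\,\ell'^{\,n-2}\big)^{-2\alpha}.$$

*Proof.* Bounded values of $\nu$ are covered by item 4 of Lemma 2.2, so let $\nu$ be large. Call a smooth function *uniformly smooth* if each of its derivatives is bounded on the fixed bounded sets considered, independently of $\nu$, $\ell$ and the piece in question.

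**Localization.** Use a smooth partition of unity at scale $\ell$. Only $O(\ell^{1-n})$ pieces of $h(H_{\nu+1}-H_\nu)$ are nonzero on $Q$. Fix one, and a point $x_0\in Q$ where it is nonzero. Then $|F(x_0)|\le C\delta$, and $\lambda=|\nabla F(x_0)|$ is bounded above and below.

After a rigid motion, $x_0=0$, $\nabla F(0)=\lambda e_n$, and the tangential block of the Hessian is diagonal. Thus $P_0=F(0)+\lambda P$, where
$$P(x)=x_n+\sum_{i<n}\kappa_ix_i^2+x_n\,b\cdot x$$
has bounded coefficients.

By (4.5) and $\ell\le\delta^{1/3}$, the functions $r_\iota(y)=\delta^{-1}(F_\iota-\lambda P)(\ell y)$, $\iota\in\{\nu,\nu+1\}$, are uniformly smooth. The piece equals $\Theta(P(x)/\delta,x/\ell)$, where
$$\Theta(v,y)=\tilde\chi(y)\,h(\ell y)\big[H(2\lambda v+2r_{\nu+1}(y))-H(\lambda v+r_\nu(y))\big]$$
and $\tilde\chi$ is the rescaled cutoff. The bracket vanishes for large $|v|$. So $\Theta$ is uniformly smooth and supported in a fixed ball.

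**Subdivision.** Take $\chi\in C_c^\infty(\mathbb R)$ whose integer translates sum to one, and let $L=\operatorname{diag}(\ell,\ell',\dots,\ell',1)$. The piece is a sum of $O((\ell/\ell')^{n-2})$ functions
$$a(x)=\Theta\big(P(x)/\delta,x/\ell\big)\prod_{i=2}^{n-1}\chi(z_i),\qquad z=L^{-1}(x-c).$$
Here $c=(0,c_2,\dots,c_{n-1},0)$ with $c_i\in\ell'\mathbb Z$ and $|c|\le C\ell$. For $n=2$ no subdivision occurs. Over all pieces there are $O(1/\det L)$ such functions.

**The osculating sphere.** Choose $\xi\ne0$ with $|\xi-\kappa_1|\le\ell$, and put
$$q(x)=x_n+\xi|x|^2+\sum_{i=2}^{n-1}(\kappa_i-\xi)(2c_ix_i-c_i^2).$$
Then
$$P-q=(\kappa_1-\xi)x_1^2+\sum_{i=2}^{n-1}(\kappa_i-\xi)(x_i-c_i)^2+x_n(b\cdot x-\xi x_n). \tag{4.7}$$
Where $a\ne0$ we have $|x|\le C\ell$ and $|P|\le C\delta$, hence $|x_n|\le C(\delta+\ell^2)$. By (4.7), $|q|\le C\delta$ there.

**Verification of the form required in Lemma 4.3.** We can write
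$$q=x_n(1+\xi x_n)+\ell^2T(z),$$
where $T$ is a polynomial in $z_1,\dots,z_{n-1}$ with bounded coefficients. Fix $\rho_0>0$ such that $|\xi|\rho_0\le\frac14$ for all pieces. For independent variables $(u,z)$ with $|z_n|\le2\rho_0$, define
$$Z=\frac{\delta u-\ell^2T(z)}{1+\xi z_n},\qquad Y=\Big(z_1,\frac{c_2+\ell'z_2}\ell,\dots,\frac{c_{n-1}+\ell'z_{n-1}}\ell,\frac Z\ell\Big),$$
$$U=u+\frac{(\kappa_1-\xi)\ell^2}\delta z_1^2+\frac{\ell'^2}\delta\sum_{i=2}^{n-1}(\kappa_i-\xi)z_i^2+\frac{\ell Z}\delta\,(b\cdot Y-\xi Y_n).$$
Since $\ell^3\le\delta\le\ell$ and $\ell'^2\le\delta$, both $Y$ and $U$ are uniformly smooth. Substituting $u=q(x)/\delta$ and $z=L^{-1}(x-c)$ gives $Z=x_n$ and $Y=x/\ell$. By (4.7) it also gives $U=P(x)/\delta$.

Where $a\ne0$, these values of $(u,z)$ lie in a fixed bounded set, and $|z_n|\le\rho_0$ because $\nu$ is large. Let $\chi_0$ be a fixed smooth, compactly supported cutoff that equals one there and is supported in $|z_n|<2\rho_0$. Put
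$$A=\chi_0\,\Theta(U,Y)\prod_{i=2}^{n-1}\chi(z_i).$$
Then $A$ is uniformly smooth, has fixed bounded support, and
$$a(x)=A\big(q(x)/\delta,L^{-1}(x-c)\big)\quad\text{for all }x.$$
Moreover $\partial_nq(c)=1$ and $q(c)=O(\ell^2)$. Lemma 4.3, with origin $c$, gives $\|a\|_{\mathcal R^\alpha(Q)}\le C\delta^{1/2}(\det L)^{1/2-\alpha}$.

Summing the $O(1/\det L)$ terms by (2.1) yields $C\delta^{1/2}(\det L)^{-2\alpha}$, as claimed. ∎

**Theorem 4.5 (Convergence for piecewise smooth functions).** Let $\Omega$ satisfy (4.4), and let
$$0<s\le\frac{3n}{6n-8}.$$
For every $g$ in the Hölder–Zygmund space $C^s=B^s_{\infty,\infty}(\mathbb R^n)$ and every $N\ge1$,
$$E_N(g\mathbf 1_\Omega)\le C\,\|g\|_{C^s}\,N^{-s/n}.$$
The error is measured in $L^2(Q)$, and $C$ depends only on $n,s,k,F$.

*Proof.* Let $\|g\|_{C^s}=1$, $\beta=s/n\le\frac34$ and $\alpha=\frac78$. The Littlewood–Paley pieces of $g=\sum_{\mu\ge0}g_\mu$ satisfy $\|\partial^\gamma g_\mu\|_\infty\le C_\gamma2^{\mu(|\gamma|-s)}$. By (4.6) we have the absolutely convergent expansion in $L^2(Q)$
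$$g\mathbf 1_\Omega=\sum_\mu a_\mu+\sum_\mu\sum_{\nu\ge\mu}a_{\mu\nu},\qquad a_\mu=g_\mu H_\mu,\quad a_{\mu\nu}=g_\mu(H_{\nu+1}-H_\nu).$$
Write $\rho=2^{-\mu}$ and $\delta=2^{-\nu}\le\rho$.

- **The terms $a_\mu$.** On bounded sets, $|\partial^\gamma H_\mu|\le C_\gamma\rho^{-|\gamma|}$. With $K_\mu=\rho^{-n}$, item 4 of Lemma 2.2 gives
$$\|a_\mu\|_2\le CK_\mu^{-\beta},\qquad\|a_\mu\|_{\mathcal R^\alpha}\le CK_\mu^{\alpha-\beta}.$$

- **The terms $a_{\mu\nu}$.** Apply Lemma 4.4 with $h=\rho^{-s}g_\mu$ and $\ell=\min\{\rho,\delta^{1/3}\}$. Since $\ell\ge\delta^{1/3}\rho^{2/3}$ and $\ell'\ge(\delta\rho)^{1/2}$,
$$\big(\ell\,\ell'^{\,n-2}\big)^{-2}\le K_{\mu\nu}:=\delta^{-(n-4/3)}\rho^{-(n-2/3)}.$$
The hypothesis on $s$ says that $(n-\frac43)\beta\le\frac12$. Hence $\rho^s\delta^{1/2}\le\rho^{2\beta/3}K_{\mu\nu}^{-\beta}$, and
$$\|a_{\mu\nu}\|_2\le C\rho^{2\beta/3}K_{\mu\nu}^{-\beta},\qquad\|a_{\mu\nu}\|_{\mathcal R^\alpha}\le C\rho^{2\beta/3}K_{\mu\nu}^{\alpha-\beta}.$$

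Let $f_N$ be the sum of the terms whose number $K_\mu$ or $K_{\mu\nu}$ is at most $N$. We sum geometric series, first in $\nu$ and then in $\mu$, using (2.1) for the quasi-norm. This gives
$$\|g\mathbf 1_\Omega-f_N\|_2\le CN^{-\beta},\qquad\|f_N\|_{\mathcal R^\alpha}\le CN^{\alpha-\beta}.$$
By Theorem 4.2, $E_{(k+1)N}(g\mathbf 1_\Omega)\le CN^{-\beta}$. The factor $k+1$ is absorbed into $C$. ∎

**Corollary 4.6.** Let $f$ be a finite sum of functions $g_i\mathbf 1_{\Omega_i}$, with $g_i\in C^{3/2}$ and $\Omega_i$ as in (4.4). Then $E_N(f)=O(N^{-3/(6n-8)})$. For the Shepp–Logan phantom, $E_N(f)=O(N^{-3/4})$.

*Proof.* Take $s=3n/(6n-8)\le3/2$ and divide the neurons equally among the summands. ∎

*Remark.* Randomized rounding is a classical device. Its use in Theorem 4.2 follows the sampling arguments of Maurey and Makovoz [13]. Expanding into univariate profiles and then discretizing them is the strategy of Petrushev [16] for ridge networks. Bent elements adapted to curvature occur in bendlets [10], where they belong to the dictionary. The point of Lemma 4.3 is that such elements can be assembled from complete spheres cheaply enough to keep a gain.

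## 5. Optimality of the convergence rates

Let $\mathcal M_N$ consist of all sums $\sum_{j=1}^NG_j\circ q_j$, where the $q_j$ are real polynomials of degree at most two and the $G_j$ are Borel functions with $G_j\circ q_j\in L^2(Q)$. This set contains the radial and the general quadratic networks of [6].

**Theorem 5.1.** Let $\psi\in L^2(\mathbb R^n)$ be arbitrary, $N\ge1$ and $M=28n^2N$. There is a sum $f$ of $M$ functions of the form (1.1) such that
$$\|f-S\|_{L^2(Q)}\ge\tfrac15\sqrt M\,\|\psi\|_2\qquad\text{for all }S\in\mathcal M_N.$$

*Proof.* Let $\|\psi\|_2=1$. Choose $\phi\in C_c^\infty$ with $\|\phi\|_2=1$ and $\|\psi-\phi\|_2\le1/(10\sqrt M)$. Replacing $\psi$ by $\phi$ changes $f$ by at most $\sqrt M/10$. It thus suffices to prove the bound $\frac3{10}\sqrt M$ for $\phi$.

We fix $N$ and $\phi$, on which the $O$-constants may depend, and let $t=2^{l/n}\to\infty$. Among the functions $t^{n/2}\phi(t\cdot-i)$ choose $e_1,\dots,e_J$ with disjoint supports in $Q$ and $J\asymp t^n$.

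Let $P$ be the $L^2(Q)$-projection onto the space $\Pi_m$ of polynomials of degree at most $m$. By Jackson's inequality $\|g-Pg\|_2\le Cm^{-1}\|g\|_{H^1}$, we can choose $m\asymp t$ such that
$$\|g-Pg\|_2\le\tfrac1{10}\|g\|_2\qquad\text{for all }g\in\operatorname{span}\{e_i\}. \tag{5.1}$$

**Networks project into small subspaces.** Given $q$, let $X=\partial_2q\,\partial_1-\partial_1q\,\partial_2$. If this vanishes identically, let $X=\partial_1$. In both cases $X=v_1\partial_1+v_2\partial_2$ is a nonzero divergence-free field with affine coefficients, and $Xq=0$. Put $b=x_1(1-x_1)x_2(1-x_2)$ and define
$$T_v:\Pi_{m-4}\to\Pi_m,\qquad T_v\pi=X(b\pi).$$

This map is injective. Indeed, an affine $v_i$ that vanishes on both $x_i=0$ and $x_i=1$ is zero. So $X$ is somewhere transversal to one of the four hyperplanes on which $b=0$. If $X(b\pi)=0$, following the flow shows that $b\pi$ vanishes on an open set. Hence $\pi=0$.

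By the divergence theorem, $\int_QG(q)\,X(b\pi)=0$ for $G\in C^1$. The image of the signed measure $X(b\pi)\,dx$ under $q$ is therefore zero. So the identity holds for every Borel $G$ with $G\circ q\in L^2(Q)$.

It follows that $P(G\circ q)$ lies in $W_v=\Pi_m\ominus\operatorname{ran}T_v$. This space has dimension $\dim\Pi_m-\dim\Pi_{m-4}=O(t^{n-1})$. For $S\in\mathcal M_N$ we obtain
$$PS\in W=W_{v^1}+\dots+W_{v^N},\qquad\dim W=O(t^{n-1}).$$
Let $P_W$ be the projection onto $W$. By Bessel's inequality, the set
$$I(W)=\{i:\|P_We_i\|_2^2>1/(100M)\}$$
has $O(t^{n-1})$ elements.

**Counting the sets $I(W)$.** Let $d=\dim\Pi_m=O(t^n)$. In orthonormal bases,
$$K_v=\det(T_v^{\mathsf T}T_v)\,\mathrm{Id}-T_v\operatorname{adj}(T_v^{\mathsf T}T_v)\,T_v^{\mathsf T}$$
is a positive multiple of the projection onto $W_v$. Its entries are polynomials of degree at most $2d$ in the $2n+2$ coefficients of $v$.

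For $K=\sum_jK_{v^j}$, the matrices $K(K+\varepsilon)^{-1}$ increase to $P_W$ as $\varepsilon\downarrow0$. Hence, for some $\varepsilon>0$ depending on the $v^j$,
$$I(W)=\{i:\langle K(K+\varepsilon)^{-1}Pe_i,Pe_i\rangle>1/(100M)\}.$$
Multiplying by $\det(K+\varepsilon)>0$ turns these conditions into $J$ polynomial inequalities of degree at most $2d^2$ in $\nu=(2n+2)N+1$ variables. By Theorem A.2 there are only $O(t^{3n\nu})$ different sets $I(W)$.

**Choice of $f$.** Draw an $M$-element set $\Lambda\subset\{1,\dots,J\}$ uniformly. A fixed $I(W)$ contains at least half of $\Lambda$ with probability at most
$$2^M(|I(W)|/J)^{M/2}=O(t^{-M/2}).$$
We have $3n\nu\le\frac{21}2n^2N<M/2$. For large $t$, some $\Lambda$ therefore satisfies $|\Lambda\setminus I(W)|\ge M/2$ for all $W$. Put $f=\sum_{i\in\Lambda}e_i$.

Given $S$ and its space $W$, let $g=\sum_{i\in\Lambda\setminus I(W)}e_i$ and $h=Pg-P_Wg$. Then $\langle S,h\rangle=0$ and $\|h\|_2\le\sqrt M$. By (5.1) and the definition of $I(W)$, we have $\|g-h\|_2\le\sqrt M/5$. Thus
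$$\sqrt M\,\|f-S\|_2\ge\langle f,h\rangle\ge\|g\|_2^2-\tfrac15M\ge\tfrac3{10}M.\qquad∎$$

**Corollary 5.2 (Exact orders).** For every locally bounded Borel activation,
$$\sup_{\|f\|_{\mathcal R^\alpha}\le1}E_N(f)\ge\tfrac15(28n^2N)^{-\alpha}.$$
In the setting of Definition 1.2,
$$\sup_{\|f\|_{\mathcal L^\tau}\le1}E_N(f)\ge\tfrac15\|\psi\|_2\,(28n^2N)^{-\alpha}.$$
So the orders in Theorem 4.2 and in (1.2) are exact.

*Proof.* Divide the function of Theorem 5.1 by $M^{1/\tau}$. For the first bound, take $\psi$ to be the indicator of a ball of volume one, and use Lemma 2.2 and (2.1). ∎

**Proposition 5.3.** Let $\sigma(t)=(1+e^{-t})^{-1}$, and let the open set $\Omega$ meet the interior of $Q$. Then
$$\sup_{\|g\|_{C^s}\le1}E_N(g\mathbf 1_\Omega)\ge c\,(N\log2N)^{-s/n}.$$
For this activation, the exponent in Theorem 4.5 is therefore optimal.

*Proof.* After restricting to a subcube of $\Omega$ and rescaling, we may assume $Q\subset\Omega$. Let $x\in[0,1/m]^n$ and $i\in\{0,\dots,m-1\}^n$. At $x+i/m$ each neuron takes a value
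$$\big(1+b_0b_1^{i_1}\cdots b_n^{i_n}b_{n+1}^{|i|^2}\big)^{-1},$$
with positive $b_0,\dots,b_{n+1}$ independent of $i$.

Clear the denominators. The sign of $\Psi(x+i/m)$ is then that of a polynomial, determined by $i$, of degree at most $CNm^2$ in $(n+3)N$ variables. Take $m=\lceil(C_1N\log2N)^{1/n}\rceil$ with $C_1$ large. By Theorem A.2, at most $(Cm^{n+2})^{(n+3)N}<e^{m^n/8}$ sign vectors occur as $\Psi$ and $x$ vary.

By Hoeffding's inequality, some $\epsilon\in\{\pm1\}^{m^n}$ differs from each of them in at least $m^n/4$ places. Let $0\le\phi\in C_c^\infty((0,1)^n)$ be nonzero, and put
$$g=c\,m^{-s}\sum_i\epsilon_i\phi(m\cdot-i).$$
For small $c$ we have $\|g\|_{C^s}\le1$. Summing over $i$ and integrating over $x$ gives $\|g-\Psi\|_2^2\ge\frac14c^2m^{-2s}\|\phi\|_2^2$. ∎

*Remark.* Combining polynomial projection with sign counting is Maiorov's method; see [11] for radial functions and Sobolev classes. Theorem 5.1 uses a sparse random sum at a very fine scale. This avoids a logarithmic loss and allows arbitrary profiles. Proposition 5.3 adapts the known arguments of [2, 12] to quadratic decision functions.

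## 6. Conclusion

The exponent $1/2$ of [6] is exact on $\mathcal L^1$, so progress requires other classes. The classes $\mathcal R^\alpha$ include thin spherical shells as well as bumps, and their approximation order is exactly $N^{-\alpha}$.

Cancellation between shells lets a shallow radial network follow a curved interface. A jump across a $C^3$ hypersurface does not lower the rate $N^{-s/n}$ as long as $s\le3n/(6n-8)$. For wavelets the corresponding threshold is $n/(2n-2)$.

We have not determined whether our threshold is the largest possible, or whether $3/4$ is the exact exponent for one fixed noncircular ellipse. The construction uses steep neurons, and we claim no bounds on the weights.

## Appendix A. Shell volumes and sign patterns

**Lemma A.1.** Let $q(x)=\xi|x|^2+w\cdot x+\theta$ with $\xi\ne0$ and $\Delta=|w|^2-4\xi\theta>0$. For $T>0$,
$$|\{x\in B_R:|q(x)|\le T\}|\le4\,|\partial B_R|\,T\,\Delta^{-1/2}.$$

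*Proof.* Replacing $q$ by $-q$ if necessary, assume $\xi>0$. We have $|\nabla q|^2=\Delta+4\xi q$. The part of a level sphere inside $B_R$ lies on the boundary of a convex subset of $B_R$, so its area is at most $|\partial B_R|$.

Put $v_0=\max\{-T,-\Delta/(4\xi)\}$. By the coarea formula, the volume is at most $|\partial B_R|$ times
$$\int_{v_0}^T\frac{dv}{\sqrt{\Delta+4\xi v}}=\frac{2(T-v_0)}{\sqrt{\Delta+4\xi T}+\sqrt{\Delta+4\xi v_0}}\le\frac{4T}{\sqrt\Delta}.\qquad∎$$

**Theorem A.2 (Warren [19], in the form given in [7]).** Let $J\ge\nu$ and $d\geq1$. Then $J$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(8edJ/\nu)^\nu$ sign vectors in $\{-1,0,1\}^J$.
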